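# A Short Proof of Fenchel Duality in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the Fenchel duality theorem of Löhne and Tammer for finite dimensional vector optimization problems with values in the space of self-infimal sets. The theorem is obtained in full and under its original hypotheses. Weak duality holds without convexity. Strong duality holds for convex problems under a relative interior condition, when the conjugates are formed with an interior point of the ordering cone, and the dual value is then attained unless it is $\{-\infty\}$. The proof rests on two short lemmas, both established from the definitions by arguments on the real line. It needs no scalarization and no lattice theory, and it quotes no separation or duality theorem.

## 1 Introduction

Fenchel's theorem says that a convex program satisfying a constraint qualification has the same value as its dual, and that the dual value is attained if it is finite. In vector optimization the optimal values are sets, namely the infimal and supremal sets of Nieuwenhuis [6] and Tanino [9]. Löhne and Tammer [5, Theorem 6.2] showed that Fenchel's theorem keeps its form in this setting, with the same dual variables as in the scalar case. Our aim is a simple proof of their result. Two methods are common for theorems of this kind.

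The first method is linear scalarization. In [5] the scalar Fenchel theorem is applied to a family of problems built from support functions. The optimal values of an auxiliary set inclusion problem are then recovered from their support functions. They are carried over to the vector problem by a lattice isomorphism and a formula for the lattice supremum, and a further separation argument gives dual attainment. Scalarization is also the basis of the Lagrange duality theorem in the book by Löhne [4] and of the conjugation theory of Schrage [8].

The second method shows that a perturbation map has a subgradient at each point of the primal value (see Tanino [10] and Boţ, Grad, Wanka [1]). The work closest to ours is that of Hernández, Löhne, Rodríguez-Marín and Tammer [3], who prove the Lagrange counterpart of the theorem under a Slater condition. They separate two convex sets in a product space, locate the separating functional in a polar cone, show that its image space component is nonzero, and normalize it. The calculus of infimal sets and the lattice theorem of [5] enter as known results. Dinh and Long [2] treat point-valued maps, with operators as dual variables, under several conditions including one of relative interior type. They also separate in a product space, after showing that the set in question has interior points relative to a subspace.

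From the second method we take the perturbation map and the plan of finding one dual variable for each point of the primal value. We shorten the argument in two places.

- The dual variable is constructed directly, one dimension at a time. No functional on the image space occurs, so the steps concerning its existence, sign, nonvanishing and normalization disappear.
- Once each primal point is known to be a maximal dual point, strong duality and attainment follow together, because a maximal antichain lies in no larger antichain. This replaces the lattice theory.

Both tools have classical origins. Extension by one dimension is the device of Helly, Hahn and Banach (compare [7, Theorem 11.2] for the geometric form), and the use of connectedness in such a step is familiar as well. The antichain property restates a decomposition of the image space due to Nieuwenhuis [6]. That nested sets with this property coincide is recorded in [2, Proposition 2.3]. Our contribution is to arrange these ideas so that nothing else is needed.

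Section 2 contains the definitions. The two lemmas are proved in Sections 3 and 4, and the theorem in Section 5. None of the proofs depends on the references.

## 2 Preliminaries

Let $X=X^*=\mathbb R^n$ and $U=U^*=\mathbb R^m$. We fix a closed convex cone $C\subsetneq\mathbb R^q$ whose interior $K$ is nonempty. Then $0\notin K$ and $K+K=K=\alpha K$ for $\alpha>0$. Writing $y<z$ for $z-y\in K$, we get a strict partial order. We extend it to $\overline{\mathbb R}^q:=\mathbb R^q\cup\{\pm\infty\}$ with least element $-\infty$ and greatest element $+\infty$, and we set $(+\infty)+(-\infty)=+\infty$. Since $K$ is an open cone, for $k\in K$ and $y,z\in\mathbb R^q$ we have

$$y-tk<z<y+tk\qquad\text{for all sufficiently large } t. \tag{1}$$

To $M\subseteq\overline{\mathbb R}^q$ we assign the open sets

$$M^+:=\{y\in\mathbb R^q\mid \exists z\in M:\ z<y\},\qquad M^-:=\{y\in\mathbb R^q\mid \exists z\in M:\ y<z\}.$$

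Both operations commute with unions. Moreover, for $\alpha>0$ and $y\in\mathbb R^q$,

$$M^++K=M^+,\qquad (M+N)^+=M^++N^+,\qquad(\alpha M+y)^+=\alpha M^++y. \tag{2}$$

Indeed, it suffices to check this for singletons, and $\{z\}^+$ equals $z+K$, $\mathbb R^q$ or $\emptyset$ according as $z$ is finite, $-\infty$ or $+\infty$.

In this notation the definitions of [5] read as follows. The weakly minimal points, the weakly maximal points and the upper closure of $M$ are given by

$$\operatorname{Min}M:=(M\cap\mathbb R^q)\setminus M^+,\qquad \operatorname{Max}M:=(M\cap\mathbb R^q)\setminus M^-,$$

$$\operatorname{Cl}_+M:=\{y\in\mathbb R^q\mid y+K\subseteq M^+\}.$$

(Thus the element $-\infty$, which may occur among the dual objective values, has no effect on $\operatorname{Max}$.) The infimal and supremal sets are

$$\operatorname{Inf}M:=\begin{cases}\{+\infty\}&\text{if } \operatorname{Cl}_+M=\emptyset,\\ \{-\infty\}&\text{if } \operatorname{Cl}_+M=\mathbb R^q,\\ \operatorname{Min}\operatorname{Cl}_+M&\text{otherwise,}\end{cases}\qquad\quad \operatorname{Sup}M:=-\operatorname{Inf}(-M),$$

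and $M\preccurlyeq N$ means $\operatorname{Cl}_+M\supseteq\operatorname{Cl}_+N$.

The upper closure can be eliminated at once. By definition $M^+\subseteq\operatorname{Cl}_+M$ and $\operatorname{Cl}_+M+K\subseteq M^+$, so $(\operatorname{Cl}_+M)^+=M^+$. Hence

$$M\preccurlyeq N\iff M^+\supseteq N^+, \tag{3}$$

the first two cases in the definition of $\operatorname{Inf}M$ are $M^+=\emptyset$ and $M^+=\mathbb R^q$, and for $y\in\mathbb R^q$ we have

$$y\in\operatorname{Inf}M\iff y\notin M^+\ \text{ and }\ y+K\subseteq M^+. \tag{4}$$

Symmetrically, $y\in\operatorname{Sup}M$ if and only if $y\notin M^-$ and $y-K\subseteq M^-$. In particular, $\operatorname{Max}M\subseteq\operatorname{Sup}M$.

## 3 Infimal sets as maximal antichains

A set $S\subseteq\overline{\mathbb R}^q$ is an *antichain* if it contains no points $s<s'$. An antichain is *maximal* with respect to inclusion if and only if every point of $\overline{\mathbb R}^q$ is equal or comparable to one of its points.

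**Lemma 3.1** *For every $M\subseteq\overline{\mathbb R}^q$, the sets $\operatorname{Inf}M$ and $\operatorname{Sup}M$ are maximal antichains, and*

$$(\operatorname{Inf}M)^+=M^+,\qquad(\operatorname{Sup}M)^-=M^-.$$

**Proof.** By symmetry we need only consider $S:=\operatorname{Inf}M$. The cases $S=\{+\infty\}$ and $S=\{-\infty\}$ are immediate, so let $\emptyset\ne M^+\ne\mathbb R^q$. By (4) we have $S^+\subseteq M^+$ and $S\cap M^+=\emptyset$. Hence $S$ is an antichain.

Let $y\in\mathbb R^q$ and $k\in K$. The set $T:=\{t\in\mathbb R\mid y+tk\in M^+\}$ is open. Applying (1) to a point inside $M^+$ and to a point outside, we see that $T$ is nonempty and bounded below. Put $\tau:=\inf T$ and $s:=y+\tau k$. Then $s$ lies in the closure of $M^+$ but not in $M^+$. For $z\in s+K$, the neighbourhood $z-K$ of $s$ meets $M^+$, so $z\in M^+$. Thus $s\in S$ by (4).

Each of $y$, $+\infty$, $-\infty$ is equal or comparable to $s$, so $S$ is maximal. If $y\in M^+$, then $\tau<0$ and $s<y$. This gives $M^+\subseteq S^+$. $\square$

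## 4 Dual variables for convex set-valued maps

For $W:U\rightrightarrows\mathbb R^q$ we write $\operatorname{dom}W:=\{w\in U\mid W(w)\neq\emptyset\}$. The following statement of Hahn–Banach type produces the dual variables in exactly the form in which they are used.

**Lemma 4.1** *Let $W:U\rightrightarrows\mathbb R^q$ have a convex graph, let $W(w)+K=W(w)$ for all $w$, and let $0\in\operatorname{ri}\operatorname{dom}W$. Then for every $c\in K$ and $y\in\mathbb R^q\setminus W(0)$ there is some $u^*\in U^*$ such that*

$$\forall w\in U:\quad y\notin W(w)+\langle u^*,w\rangle c.$$

**Proof.** Let $V$ be the linear hull of $\operatorname{dom}W$. Consider the linear functions $\ell:L\to\mathbb R$ on subspaces $L\subseteq V$ which satisfy $y-\ell(w)c\notin W(w)$ for all $w\in L$. There is one on $L=\{0\}$. Choose one for which $\dim L$ is largest. It suffices to show $L=V$, because $W$ has empty values outside $V$, and so any $u^*$ representing $\ell$ on $V$ will do.

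Suppose that $v\in V\setminus L$. No extension of $\ell$ by a value $\ell(v):=\lambda$ has the required property. So for each $\lambda\in\mathbb R$ there is a pair $(w,s)\in L\times\mathbb R$ with

$$y-(\ell(w)+s\lambda)\,c\in W(w+sv), \tag{5}$$

and every such pair has $s\ne0$ by the choice of $\ell$. Hence $\mathbb R=\Lambda_+\cup\Lambda_-$, where $\Lambda_+$ and $\Lambda_-$ consist of those $\lambda$ for which (5) has a solution with $s>0$ and $s<0$, respectively.

- Both sets are open, because the values of $W$ are open.
- Both are nonempty. For small $\varepsilon>0$ we have $\pm\varepsilon v\in\operatorname{dom}W$. By (1), $y+tc\in W(\pm\varepsilon v)$ for large $t$, so $\mp t/\varepsilon\in\Lambda_\pm$.
- They are disjoint. For fixed $\lambda$ the solutions $(w,s)$ of (5) form a convex set, so solutions with both signs of $s$ would give one with $s=0$.

This contradicts the connectedness of $\mathbb R$. $\square$

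## 5 Fenchel duality for vector optimization

Let $\mathcal I$ be the family of all $S\subseteq\overline{\mathbb R}^q$ with $\operatorname{Inf}S=S$, and write $S\oplus S':=\operatorname{Inf}(S+S')$. A function $F:X\to\mathcal I$ is *convex* if

$$F(\lambda x_1+(1-\lambda)x_2)\preccurlyeq\lambda F(x_1)\oplus(1-\lambda)F(x_2)$$

for all $x_1,x_2\in X$ and $0<\lambda<1$. Its domain and its conjugate with respect to $c\in\mathbb R^q$ are

$$\operatorname{dom}F:=\{x\mid F(x)\ne\{+\infty\}\}=\{x\mid F(x)^+\neq\emptyset\},$$

$$F_c^*(x^*):=\operatorname{Sup}\bigcup_{x\in X}\big(\langle x^*,x\rangle c-F(x)\big)=-\operatorname{Inf}\bigcup_{x\in X}\big(F(x)-\langle x^*,x\rangle c\big).$$

Given $F:X\to\mathcal I$, $G:U\to\mathcal I$ and a linear map $A:X\to U$, the primal and dual problems are

$$\text{(P)}\qquad \bar P:=\operatorname{Inf}\bigcup_{x\in X}\big(F(x)\oplus G(Ax)\big),$$

$$(\mathrm{D_c})\qquad \bar D_c:=\operatorname{Sup}\bigcup_{u^*\in U^*}D_c(u^*),\qquad D_c(u^*):=\big(-F_c^*(A^Tu^*)\big)\oplus\big(-G_c^*(-u^*)\big).$$

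**Theorem 5.1** ([5, Theorem 6.2]) *For every $c\in\mathbb R^q$ we have $\bar D_c\preccurlyeq\bar P$. Assume that $F$ and $G$ are convex, $0\in\operatorname{ri}(\operatorname{dom}G-A\operatorname{dom}F)$ and $c\in\operatorname{int}C$. Then $\bar D_c=\bar P$, and unless $\bar P=\{-\infty\}$ we also have*

$$\bar D_c=\operatorname{Max}\bigcup_{u^*\in U^*}D_c(u^*).$$

**Proof.** Put

$$E:=\bigcup_{u^*\in U^*}D_c(u^*),\qquad W(w):=\bigcup_{x\in X}\big(F(x)^++G(Ax+w)^+\big).$$

By Lemma 3.1, each $\operatorname{Inf}$ may be dropped under $(\cdot)^+$. With (2) and the substitution $u=Ax+w$ we obtain $\bar P^+=W(0)$ and

$$\begin{aligned}D_c(u^*)^+&=\bigcup_{x\in X}\big(F(x)^+-\langle u^*,Ax\rangle c\big)+\bigcup_{u\in U}\big(G(u)^++\langle u^*,u\rangle c\big)\\&=\bigcup_{w\in U}\big(W(w)+\langle u^*,w\rangle c\big)\ \supseteq\ \bar P^+.\end{aligned} \tag{6}$$

(i) *Weak duality.* Each $D_c(u^*)$ is an antichain, so $D_c(u^*)^+$ and $D_c(u^*)^-$ are disjoint. Hence (6) gives

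$$\bar P^+\cap E^-=\emptyset. \tag{7}$$

By Lemma 3.1, $\bar D_c$ is a maximal antichain with $\bar D_c^-=E^-$. Therefore $\bar P^+\subseteq\bar D_c\cup\bar D_c^+$. Applying $(\cdot)^+$ we get $\bar P^+\subseteq\bar D_c^+$, which is $\bar D_c\preccurlyeq\bar P$ by (3).

(ii) *Strong duality and attainment.* Let the further assumptions hold. By (2), (3) and Lemma 3.1, convexity of $F$ and $G$ says that the sets $\{(x,y)\mid y\in F(x)^+\}$ and $\{(u,z)\mid z\in G(u)^+\}$ are convex. The graph of $W$ is the image of their product under the linear map $(x,y,u,z)\mapsto(u-Ax,\,y+z)$. So this graph is convex, and $\operatorname{dom}W=\operatorname{dom}G-A\operatorname{dom}F$. Since $W(w)+K=W(w)$ by (2), Lemma 4.1 applies to $W$.

As $W(0)\neq\emptyset$, we have $\bar P\ne\{+\infty\}$. If $\bar P=\{-\infty\}$, then $E^-=\emptyset$ by (7), and so $\bar D_c=\{-\infty\}$.

Otherwise $\bar P\subseteq\mathbb R^q$. Let $y\in\bar P$. Then $y\notin W(0)$ by (4), so Lemma 4.1 and (6) yield some $u^*$ with

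$$y\notin D_c(u^*)^+,\qquad y+K\subseteq\bar P^+\subseteq D_c(u^*)^+.$$

By (4) and Lemma 3.1 this means $y\in D_c(u^*)\subseteq E$. Furthermore $y\notin E^-$, because by (7) the open set $E^-$ misses $y+K$, whose closure contains $y$. We have shown that

$$\bar P\subseteq\operatorname{Max}E\subseteq\operatorname{Sup}E=\bar D_c.$$

Since $\bar P$ is a maximal antichain and $\bar D_c$ is an antichain, equality holds throughout. $\square$

**Remark 5.2** No properness or closedness of $F$ and $G$ was assumed. The values $\{-\infty\}$ and $\{+\infty\}$ enter (6) as the sets $\mathbb R^q$ and $\emptyset$ and need no separate treatment.

**Remark 5.3** The duality theorem for set inclusion problems [5, Theorem 5.2] is no longer needed as an intermediate step, but it also follows from Lemma 4.1. It concerns maps $f$ and $g$ whose values equal their upper closures, and it compares

$$\bar p=\operatorname{cl}\bigcup_{x}\big(f(x)+g(Ax)\big)\qquad\text{and}\qquad\bar d_c=\bigcap_{u^*}\operatorname{cl}\bigcup_{x,u}\big(f(x)+g(u)+\langle u^*,u-Ax\rangle c\big).$$

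Form $W$ from $f$ and $g$ as above, and put $W_{u^*}:=\bigcup_w(W(w)+\langle u^*,w\rangle c)$. If $B=B+K\subseteq\mathbb R^q$, then $\operatorname{cl}B=\{y\mid y+K\subseteq B\}$, since $y\in\operatorname{cl}(y+K)$ and $\operatorname{cl}B+K=B+K$. Consequently

$$\bar p=\operatorname{cl}W(0)=\{y\mid y+K\subseteq W(0)\},\qquad \bar d_c=\bigcap_{u^*}\operatorname{cl}W_{u^*}=\Big\{y\ \Big|\ y+K\subseteq\bigcap_{u^*}W_{u^*}\Big\}.$$

We always have $W(0)\subseteq\bigcap_{u^*}W_{u^*}$, so $\bar p\subseteq\bar d_c$. If $f$ and $g$ have convex graphs, $0\in\operatorname{ri}(\operatorname{dom}g-A\operatorname{dom}f)$ and $c\in\operatorname{int}C$, then Lemma 4.1 turns both inclusions into equalities.

## References

[1] Boţ, R. I.; Grad, S.-M.; Wanka, G.: *Duality in Vector Optimization*, Springer, 2009

[2] Dinh, N.; Long, D. H.: A perturbation approach to vector optimization problems: Lagrange and Fenchel-Lagrange duality, arXiv:2105.14312, 2021

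[3] Hernández, E.; Löhne, A.; Rodríguez-Marín, L.; Tammer, Chr.: Lagrange duality, stability and subdifferentials in vector optimization, arXiv:1211.0419, 2012

[4] Löhne, A.: *Vector Optimization with Infimum and Supremum*, Springer, Berlin, 2011

[5] Löhne, A.; Tammer, Chr.: A new approach to duality in vector optimization, *Optimization* **56**, No. 1–2, (2007), 221–239 (numbering as in the preprint of November 15, 2005)

[6] Nieuwenhuis, J. W.: Supremal points and generalized duality, *Math. Operationsforsch. Stat., Ser. Optimization* **11**, (1980), 41–59

[7] Rockafellar, R. T.: *Convex Analysis*, Princeton University Press, Princeton, 1970

[8] Schrage, C.: Scalar representation and conjugation of set-valued functions, arXiv:1011.5860, 2010

[9] Tanino, T.: On supremum of a set in a multi-dimensional space, *J. Math. Anal. Appl.* **130**, No. 2, (1988), 386–397

[10] Tanino, T.: Conjugate duality in vector optimization, *J. Math. Anal. Appl.* **167**, No. 1, (1992), 84–97
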